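\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof for Multi-Source Multi-Sink\\ Nash Flows Over Time with Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nash flows over time are the equilibria of a routing game in which congestion causes
queues on the arcs of a network. Sering and Skutella studied this game for several
sources with constant inflow rates and several sinks with fixed demand shares, where
users may choose their source and every cycle has positive transit time. They proved that
an equilibrium exists, that it can be built from thin flows with resetting, and that
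every equilibrium of a certain network with a super sink restricts to one. We give a
short, self-contained proof of these statements that uses no fixed-point theorem. All
terminals are joined to one new node, which turns inflow rates and demands alike into
capacities. A thin flow is then found by maximizing the sum of the node labels over a
compact set. The existence proof no longer needs the super sink, and the theorem about it
follows by comparing two growth rates.
\end{abstract}

\section{Introduction}
Road users pick their routes independently, and the delay they meet depends on the moment
at which they reach a bottleneck. A model of rush-hour traffic must therefore combine
selfish route choice with a time dimension, and it should allow for more than one origin
and destination. This paper revisits the basic existence theorem for one such model.

\paragraph{Flows over time.}
Network flows with transit times go back to Ford and Fulkerson~\cite{FF}. Multiple
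terminals are a known obstacle in this area. The static device of adding a super source
and a super sink does not enforce supplies and demands over time, and the transshipment
algorithm of Hoppe and Tardos~\cite{HT} is far more involved than its counterpart for one
source and one sink.

\paragraph{Equilibria with deterministic queues.}
For Vickrey's queuing model~\cite{Vickrey} with one source and one sink, Koch and
Skutella~\cite{KS} proposed to build an equilibrium phase by phase from static flows
called \emph{thin flows with resetting}. Cominetti, Correa, and Larr\'e~\cite{CCL} proved
that these exist by means of Kakutani's theorem, and Kaiser~\cite{Kaiser} obtained them
from Lemke's algorithm. Olver, Sering, and Vargas Koch~\cite{OSV} treat an equilibrium as
a trajectory of node labels, a view that we adopt. Recently, Cominetti et
al.~\cite{Markets} reduced single-source single-sink thin flows to linear exchange
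markets. Their existence then follows from Gale's theorem on market
equilibria~\cite{Gale}, and they can be computed in strongly polynomial time.

One origin with many destinations has long been studied in transportation science by
complementarity methods; see Akamatsu~\cite{Akamatsu}. The multi-terminal model
considered here is due to Sering and Skutella~\cite{SS}; see also~\cite{Sering}. Their
proof has two stages. The first adapts the fixed-point argument and the phase
construction to several sources and one sink. The second attaches a super sink, shows
that its arcs split the flow according to the demands as long as all of them are active,
and then shows that none of them ever becomes inactive.

\paragraph{Our contribution.}
We reprove the results of~\cite{SS} in their original setting: inflow rates are constant,
each sink receives a fixed positive share of the flow, particles choose their source, and
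cycles have positive transit time. There is a Nash flow over time with demands that
consists of thin flow phases (Theorem~\ref{thm:existence}), and \emph{every} Nash flow
over time in the network with the super sink restricts to a Nash flow over time with
demands (Theorem~\ref{thm:supersink}). The proof is simpler in three ways.
\begin{itemize}
\item Sources and sinks are handled in one stage. We close the network through a root
node whose label counts the particles. The conditions at sources and sinks become
instances of the rule that governs every other arc.
\item Thin flows come from a direct extremal argument. We permit nodes to send more than
they receive and make the labels as large as possible. No result on fixed points,
complementarity problems, or markets is used.
\item The queuing dynamics are checked only once, for the finished trajectory, by one
identity per arc. There are no restricted Nash flows to maintain during the construction.
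\end{itemize}
Besides compactness we use only Zorn's lemma, to concatenate phases, and the calculus of
Lipschitz functions of one variable.

Several ingredients are borrowed. The phase construction is that of~\cite{KS,CCL,SS}, and
Lemma~\ref{lem:converse} condenses their characterization of equilibria. The three-case
form (T1) of the thin flow conditions appears in~\cite{Markets}, as does a resetting
return arc from the sink to the source; our root is a multi-terminal version of that arc.
Thin flows with maximal labels occur in~\cite{OSV}. Taking a maximal subsolution is the
idea of Perron's method, and raising the labels on a set of nodes resembles the price
increases in market algorithms such as~\cite{DM}.

\paragraph{Outline.}
Section~\ref{sec:dynamics} recalls the model. Section~\ref{sec:thin} constructs thin
flows and trajectories in the closed network, and Section~\ref{sec:demands} derives the
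two theorems. The appendix proves the two lemmas that translate between trajectories and
flows over time.

\section{Flow Dynamics}\label{sec:dynamics}
The definitions in this section are those of~\cite{SS}. A \emph{network} is a finite
directed graph $G=(V,E)$ with transit times $\tau_e\ge0$, capacities $\nu_e>0$, sources
$s_1,\dots,s_n$ with inflow rates $r_i>0$, and sinks $t_1,\dots,t_m$ with demands $d_j>0$
that sum to~$1$. Each node can be reached from a source and can reach a sink, and each
directed cycle has positive transit time. As is implicit in~\cite{SS}, no source is a
sink. We write $\dist(v)$ for the least transit time of a path from a source to~$v$.

\paragraph{Flows over time.}
Every arc has bounded measurable in- and outflow rates $f_e^+,f_e^-\colon\R\to[0,\infty)$
that vanish at negative times, with integrals $F_e^\pm(\theta)=\int_0^\theta f_e^\pm$.
The \emph{queue} $z_e(\theta)=F_e^+(\theta-\tau_e)-F_e^-(\theta)$ has to be nonnegative,
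and for almost all~$\theta$
\begin{equation}\label{eq:queue}
f_e^-(\theta)=\begin{cases}\nu_e&\text{if }z_e(\theta)>0,\\
\min\{f_e^+(\theta-\tau_e),\nu_e\}&\text{if }z_e(\theta)=0.\end{cases}
\end{equation}
The inflow determines the queue and the outflow: of two solutions, the one with the
longer queue discharges at least as fast, so no difference can develop. Flow that enters
at time~$\theta$ leaves at time $T_e(\theta)=\theta+\tau_e+z_e(\theta+\tau_e)/\nu_e$.
Since $z_e'\ge-\nu_e$, the function $T_e$ is nondecreasing and $z_e$ is positive on
$[\theta+\tau_e,T_e(\theta))$. Hence
\begin{equation}\label{eq:fifo}
F_e^-\text{ has slope }\nu_e\text{ on }[\theta+\tau_e,T_e(\theta)],
\qquad\text{and}\qquad F_e^-(T_e(\theta))=F_e^+(\theta).
\end{equation}
Let $\partial_vf=\sum_{e\in\delta^+(v)}f_e^+-\sum_{e\in\delta^-(v)}f_e^-$ be the net
outflow of node~$v$. The rates form a \emph{flow over time} if, at almost all times
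$\theta\ge0$, it equals $r_i$ at each source $s_i$ and $0$ at each non-terminal.

The \emph{particles} are the numbers $\phi\ge0$. An \emph{inflow distribution} consists
of measurable functions $f_1,\dots,f_n\ge0$ of $\phi$ that sum to~$1$ and whose integrals
$F_i(\phi)=\int_0^\phi f_i$ are unbounded. Particle $\phi$ can enter at $s_i$ at time
$T_i(\phi)=F_i(\phi)/r_i$.

\paragraph{Earliest arrival times.}
The \emph{earliest arrival time} $\ell_v$ is the minimum of
$T_{e_k}\circ\dots\circ T_{e_1}\circ T_i$ over all $i$ and all $s_i$-$v$-paths
$(e_1,\dots,e_k)$. These functions are Lipschitz, nondecreasing, and unbounded, and they
solve the Bellman equations
\begin{equation}\label{eq:bellman}
\ell_v(\phi)=\min\bigl(\{T_e(\ell_u(\phi)): e=uv\in E\}\cup\{T_i(\phi): s_i=v\}\bigr).
\end{equation}
There is no other solution. Indeed, a solution is bounded by the value of every path, and
tracing minimizers backwards yields a path with equality because cycles have positive
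transit time. An arc $e=uv$ is \emph{active} for $\phi$ if
$\ell_v(\phi)=T_e(\ell_u(\phi))$.

\begin{definition}[Nash flow over time]
A flow over time with an inflow distribution is a \emph{Nash flow over time} if
\begin{itemize}
\item[(N1)] $\ell_{s_i}=T_i$ for all $i$, and
\item[(N2)] for each arc $e=uv$, almost every $\theta$ with $f_e^+(\theta)>0$ equals
$\ell_u(\phi)$ for some particle $\phi$ for which $e$ is active.
\end{itemize}
\end{definition}

\begin{definition}[Nash flow over time with demands]\label{def:demands}
A Nash flow over time is a \emph{Nash flow over time with demands} if there are
measurable functions $g_e^{j\pm},g_i^j\ge0$ with $\sum_jg_e^{j+}=f_e^+$, $g_i^j\le f_i$,
and $\sum_ig_i^j=d_j$ such that each \emph{sub-flow} $g^j$, $j=1,\dots,m$, satisfies
almost everywhere:
\begin{itemize}
\item[(D1)] $g_e^{j-}(\vartheta)=f_e^-(\vartheta)\,g_e^{j+}(\theta)/f_e^+(\theta)$ if
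$T_e^{-1}(\vartheta)=\{\theta\}$ and $f_e^+(\theta)>0$, and $g_e^{j-}(\vartheta)=0$
otherwise;
\item[(D2)] $T_i'(\phi)\cdot\partial_{s_i}g^j(T_i(\phi))=g_i^j(\phi)$ for all $i$;
\item[(D3)] at each non-source $v$ we have $\partial_vg^j\ge\partial_vf$, and
$\partial_vg^j=0$ unless $v=t_j$.
\end{itemize}
\end{definition}

We identify functions that agree almost everywhere. This is harmless in (D1) and (D2),
as $T_e$ maps null sets to null sets and $T_i'$ vanishes almost everywhere on the
preimage of a null set.

\section{Thin Flows in the Closed Network}\label{sec:thin}
The \emph{closed network} $G^\circ=(V^\circ,E^\circ)$ arises from $G$ by adding a
\emph{root} $o$ and the \emph{root arcs}
\[
os_i\ \text{ with capacity }r_i\quad(i=1,\dots,n),\qquad
t_jo\ \text{ with capacity }d_j\quad(j=1,\dots,m).
\]
All static flows live in $G^\circ$. A \emph{configuration} is a pair of arc sets
$E^*\subseteq E'\subseteq E^\circ$ such that $E^*$ contains the root arcs, every cycle in
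$E'$ passes through~$o$, and every node is entered by an arc of~$E'$. In particular, $o$
reaches every node within~$E'$.

\begin{definition}[Thin flow]\label{def:thin}
Fix a configuration, and let $y\in\R_{\ge0}^{E^\circ}$ and
$\lambda\in\R_{\ge0}^{V^\circ}$ with $\lambda_o=1$. Arcs in $E^*$ are \emph{rising} and
arcs outside $E'$ are \emph{falling}. An arc $uv\in E'\setminus E^*$ is \emph{rising},
\emph{level}, or \emph{falling} according as $\lambda_v-\lambda_u$ is positive, zero, or
negative. The pair $(y,\lambda)$ is a \emph{thin flow} if
\begin{itemize}
\item[(T1)] each arc $e=uv$ has $y_e=\nu_e\lambda_v$ if it is rising,
$y_e\le\nu_e\lambda_v$ if it is level, and $y_e=0$ if it is falling;
\item[(T2)] $y$ is a circulation;
\item[(T3)] every node is entered by an arc that is not falling.
\end{itemize}
\end{definition}

On the root arcs, (T1) reads $y_{os_i}=r_i\lambda_{s_i}$ and $y_{t_jo}=d_j$, so it
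enforces both the inflow rates and the demands. For one sink we recover the thin flows
with resetting of~\cite{SS}. To see this, let $\rho_e=y_e/\nu_e$ on $E^*$ and
$\rho_e=\max\{\lambda_u,y_e/\nu_e\}$ on $E'\setminus E^*$. For $e\in E'$, condition (T1)
says that $\lambda_v\le\rho_e$, with equality if $y_e>0$. Condition (T3) adds that
equality holds for some arc into each node.

Call $(y,\lambda)$ a \emph{subsolution} if it satisfies (T1) and
$y(\delta^-(v))\le y(\delta^+(v))$ for all $v\ne o$.

\begin{lemma}\label{lem:bound}
Every subsolution has $y\le1$, and $\lambda_v\le\max_{e\in P}1/\nu_e$ for each $v\in V$
and each $o$-$v$-path $P$ in~$E'$.
\end{lemma}
\begin{proof}
The arcs into $o$ carry one unit in total. For any other arc $e=uv\in E'$, let $W$ be the
set of nodes that $v$ reaches in $E'\cap E$. Then $u\notin W$, and flow leaves $W$ only
towards~$o$, so $y_e\le y(\delta^-(W))\le y(\delta^+(W))\le1$. Consequently, a rising arc
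$e=uv$ has $\lambda_v\le1/\nu_e$, while any other arc of $E'$ has
$\lambda_v\le\lambda_u$. The first arc of $P$ is rising, and the claim follows.
\end{proof}

\begin{theorem}\label{thm:thin}
Every configuration has a thin flow.
\end{theorem}
\begin{proof}
The subsolutions form a closed set, which is bounded by Lemma~\ref{lem:bound}. It is
nonempty: take $\lambda=0$ on $V$, $y_{t_jo}=d_j$, and $y=0$ elsewhere. Among the
subsolutions that maximize $\sum_v\lambda_v$, choose one for which
\[U=\{v\in V: y(\delta^-(v))<y(\delta^+(v))\}\]
has the most elements. A level arc $e=uv$ that enters $U$ has $y_e=\nu_e\lambda_v$, as
otherwise a slight increase of $y_e$ would add $u$ to~$U$. A level arc $e=uv$ that leaves
$U$ has $y_e=0$, as otherwise a slight decrease would add $v$ to~$U$. Note here that root
arcs are never level.

Suppose that $U\ne\emptyset$, and raise all labels in $U$ by a small $\varepsilon>0$.
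Level arcs that enter $U$ become rising, level arcs that leave $U$ become falling, and no
other arc changes its type. We thus restore (T1) by adding $\varepsilon\nu_e$ to $y_e$ on
each arc that is now rising and has its head in~$U$. Nodes outside $U$ can only gain
outflow, and nodes in $U$ have slack. So we have found a subsolution with a larger label
sum, a contradiction. Hence $U=\emptyset$, which gives~(T2).

Finally, if all arcs into a node $v$ were falling, then $v\ne o$ and no flow would enter
or leave~$v$. Raising $\lambda_v$ slightly, with $y$ unchanged, would again give a better
subsolution. This proves~(T3).
\end{proof}

\paragraph{Constructing trajectories.}
For a vector $\ell\in\R^{V^\circ}$ put $q_e(\ell)=\ell_v-\ell_u-\tau_e$ for $e=uv\in E$,
and $q_e(\ell)=\infty$ for the root arcs. Let
\[E'(\ell)=\{e: q_e(\ell)\ge0\}\qquad\text{and}\qquad E^*(\ell)=\{e: q_e(\ell)>0\}.\]
The $q_e$ have a negative sum around every cycle of~$G$. So this pair is a configuration
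as soon as every node is entered by an arc of $E'(\ell)$. In this case we call $\ell$
\emph{admissible} and speak of thin flows \emph{at}~$\ell$. The admissible vectors form a
closed set, which contains $\dist$ if we put $\dist(o)=0$.

\begin{definition}[Trajectory]
A \emph{trajectory} is a Lipschitz map
$(x,\ell)\colon[0,\infty)\to\R^{E^\circ}\times\R^{V^\circ}$ with $x(0)=0$ and
$\ell(0)=\dist$ such that $\ell(\phi)$ is always admissible and $(x'(\phi),\ell'(\phi))$
is a thin flow at $\ell(\phi)$ for almost all~$\phi$. It \emph{consists of phases} if,
for every $\phi$, it is affine on some interval $[\phi,\phi+\alpha]$ with $\alpha>0$ and
its slope there is a thin flow at $\ell(\phi)$.
\end{definition}

\begin{lemma}\label{lem:phases}
Every network has a trajectory that consists of phases.
\end{lemma}
\begin{proof}
Let $\ell$ be admissible and let $(y,\lambda)$ be a thin flow at~$\ell$. As $\alpha>0$
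grows, and until some initially nonzero $q_e$ reaches zero, $q_e(\ell+\alpha\lambda)$ is
positive on rising arcs, zero on level arcs, and negative on falling arcs. Thus
$\ell+\alpha\lambda$ is admissible by (T3), all arcs keep their types, and $(y,\lambda)$
remains a thin flow. So a phase can be started at any admissible vector.

Now consider the trajectories that consist of phases but are defined only on an interval
$[0,\beta)$ with $0<\beta\le\infty$. They have a common Lipschitz constant by
Lemma~\ref{lem:bound}, and Zorn's lemma gives one that has no proper extension. If its
$\beta$ were finite, it would have a limit at $\beta$ with admissible labels, and we could
append another phase.
\end{proof}

\section{Nash Flows over Time with Demands}\label{sec:demands}
Queues have played no role in the construction. They are recovered by reading
$\ell_v(\phi)$ as the time at which particle $\phi$ passes $v$, and $x_e(\phi)$ as the
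amount of flow in $[0,\phi]$ that uses~$e$. That is, we relate flows over time to
trajectories by
\begin{equation}\label{eq:link}
F_e^+\circ\ell_u=x_e\quad(e=uv\in E)\qquad\text{and}\qquad F_i=x_{os_i}\quad(i=1,\dots,n).
\end{equation}

\begin{lemma}\label{lem:realize}
For every trajectory $(x,\ell)$ there is a Nash flow over time with demands that has the
earliest arrival times $(\ell_v)_{v\in V}$ and satisfies~\eqref{eq:link}. The arcs of $G$
in $E'(\ell(\phi))$ are those active for $\phi$, and the arcs of $G$ in $E^*(\ell(\phi))$
are those on which $\phi$ meets a queue.
\end{lemma}

The point is that the labels are monotone. If $\ell_v(\phi)>\ell_u(\phi)+\tau_e$, then
$e$ is rising for every particle that passes $v$ between these two times, so $e$
discharges at full capacity. If the inequality is reversed, then $e$ is falling for all
those particles and discharges nothing. In both cases particle $\phi$ waits for exactly
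$\max\{q_e(\ell(\phi)),0\}$ time units. [Full proof in~\ref{ap:realize}.]
Lemmas~\ref{lem:phases} and~\ref{lem:realize} together give the existence theorem.

\begin{theorem}\label{thm:existence}
Every network, as defined in Section~\ref{sec:dynamics}, has a Nash flow over time with
demands that is given through~\eqref{eq:link} by a trajectory consisting of phases.
\end{theorem}

\paragraph{The super sink.}
It remains to recover the reduction of~\cite{SS}. It concerns an arbitrary equilibrium,
so we need a converse of Lemma~\ref{lem:realize}. [Proof in~\ref{ap:converse}.]

\begin{lemma}\label{lem:converse}
Consider a Nash flow over time in a network with a single sink~$t$. Extend its earliest
arrival times by $\ell_o(\phi)=\phi$, and define $x$ by~\eqref{eq:link} and
$x_{to}(\phi)=\phi$. Then $(x,\ell)$ is a trajectory.
\end{lemma}

Let $\sigma$ be the smallest of all capacities and inflow rates of~$G$. The network
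$\bar G$ has a new node $t$ as its only sink, and new arcs $e_j=t_jt$ with
\[\tau_{e_j}=\max_k\dist(t_k)-\dist(t_j)\qquad\text{and}\qquad\nu_{e_j}=d_j\sigma/2.\]
By Theorem~\ref{thm:existence} it has a Nash flow over time.

\begin{theorem}\label{thm:supersink}
Let $G$ be a network as defined in Section~\ref{sec:dynamics}, and let $\bar f$ be any
Nash flow over time in $\bar G$. Then the restriction of $\bar f$ to $E$, with the same
inflow distribution, is a Nash flow over time with demands $d_1,\dots,d_m$ in~$G$.
\end{theorem}
\begin{proof}
Let $(x,\ell)$ be the trajectory of $\bar f$. Paths from $o$ to $t_j$ avoid $t$, so
Lemma~\ref{lem:bound} gives $\ell_{t_j}'\le1/\sigma$ almost everywhere. On the other
hand, $1=\sum_jx_{e_j}'\le\ell_t'\,\sigma/2$ gives $\ell_t'\ge2/\sigma$. Each $q_{e_j}$
starts at~$0$, so $q_{e_j}(\ell(\phi))\ge\phi/\sigma$, and all $e_j$ are rising for
$\phi>0$. The values $x_{e_j}'=\nu_{e_j}\ell_t'$ are therefore proportional to the
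demands. They sum to~$1$, so $x_{e_j}'=d_j$.

Hence, if we delete $t$ and read $e_j$ as the root arc $t_jo$, we obtain a trajectory
of~$G$. Lemma~\ref{lem:realize} turns it into a Nash flow over time with demands. This
flow is the restriction of $\bar f$, because both satisfy~\eqref{eq:link}, and these
equations determine the inflows since $x(0)=0$ and the labels are continuous and
unbounded.
\end{proof}

\section{Conclusion and Outlook}
In the closed network, inflow rates and demands are capacities of arcs that are always
resetting, and the multi-terminal theorem rests on one finite-dimensional extremal
argument. The proof gives no running time for finding a thin flow. It also gives no bound
on the number of phases, which can be infinite by a result of Mocq, Olver, and Yang
reported in~\cite{Markets}. Independent origin-destination pairs lie outside the model
of~\cite{SS}, since their commodities do not share one label per node. It would be
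interesting to know whether the variational inequalities used for that
case~\cite{CCL,Sering} can be avoided as well.

\appendix
\section{Proofs}
We use two standard facts. The derivative of a Lipschitz function vanishes almost
everywhere on its zero set. For a nondecreasing Lipschitz function $p$ and a bounded
measurable function $h$, the substitution rule
$\int_{p(0)}^{p(\phi)}h=\int_0^\phi(h\circ p)\,p'$ holds.

\subsection{Proof of Lemma~\ref{lem:realize}}\label{ap:realize}
\begin{proof}
The functions $x$ and $\ell$ are nondecreasing, and $\ell_o(\phi)=\phi$. Call $\phi>0$
\emph{regular} if the derivative of $(x,\ell)$ exists there and is a thin flow at
$\ell(\phi)$. Let $C$ be the total capacity of~$G^\circ$. At regular particles, (T1) and
(T2) give for every arc $e=uv$
\begin{equation}\label{eq:dominate}
x_e'\le\nu_e\ell_v'\qquad\text{and}\qquad x_e'\le x'(\delta^-(u))\le C\ell_u'.
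\end{equation}
If $\ell_v$ is unbounded, then so is $\ell_u$. Otherwise $e$ would be rising from some
particle on, and $\nu_e\ell_v'=x_e'\le C\ell_u'$ would bound~$\ell_v$. Since every node
reaches $o$, all labels are unbounded.

\medskip\noindent\emph{The flow.}
Let $R_v$ be the set of regular particles with $\ell_v'>0$. The function $\ell_v$ is
injective on $R_v$, and by the substitution rule it maps $R_v$ onto almost all of
$[\ell_v(0),\infty)$. For $e=uv\in E$ and $i=1,\dots,n$ put
\begin{equation}\label{eq:rates}
f_e^+\circ\ell_u=x_e'/\ell_u'\ \text{ on }R_u,\qquad
f_e^-\circ\ell_v=x_e'/\ell_v'\ \text{ on }R_v,\qquad f_i=x_{os_i}',
\end{equation}
and let $f_e^\pm$ vanish at all other times. By~\eqref{eq:dominate} we have
$f_e^+\le C$ and $f_e^-\le\nu_e$, and $x_e'=0$ at regular particles outside
$R_u\cap R_v$. Substitution therefore yields
\[F_e^+\circ\ell_u=x_e=F_e^-\circ\ell_v .\]
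By (T1) we have $f_i=r_i\ell_{s_i}'$, so $T_i=\ell_{s_i}$, which is unbounded. Condition
(T2) at the root gives $\sum_if_i=1$. Condition (T2) at a non-sink $v\in V$, divided by
$\ell_v'$, is flow conservation at~$v$.

\medskip\noindent\emph{The queues.}
Fix $e=uv\in E$ and write $a=\ell_u+\tau_e$ and $b=\ell_v$. Then $b(0)\le a(0)$, and
almost every time $\theta\ge b(0)$ equals $b(\psi)$ for some $\psi\in R_v$. Let $\phi$ be
any particle.
\begin{itemize}
\item If $a(\phi)<\theta<b(\phi)$, then $\psi<\phi$, so $b(\psi)>a(\phi)\ge a(\psi)$.
Thus $e$ is rising at $\psi$, and $f_e^-(\theta)=\nu_e$.
\item If $b(\phi)<\theta<a(\phi)$, then $\psi>\phi$, so $b(\psi)<a(\phi)\le a(\psi)$.
Thus $e$ is falling at $\psi$, and $f_e^-(\theta)=0$.
\end{itemize}
For $z_e(\theta)=F_e^+(\theta-\tau_e)-F_e^-(\theta)$ we obtain
\begin{equation}\label{eq:wait}
z_e(a(\phi))=F_e^-(b(\phi))-F_e^-(a(\phi))=\nu_e\max\{b(\phi)-a(\phi),0\}.
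\end{equation}
In particular $F_e^-(a(0))=F_e^+(\ell_u(0))=0$, so $z_e$ vanishes up to time $a(0)$.
Every later time has the form $a(\phi)$. Hence $z_e\ge0$, and by the first case $F_e^-$
has right derivative $\nu_e$ wherever $z_e>0$. At almost every zero $\theta$ of $z_e$ we
have $z_e'(\theta)=0$, that is, $f_e^+(\theta-\tau_e)=f_e^-(\theta)\le\nu_e$. This
proves~\eqref{eq:queue}.

\medskip\noindent\emph{The Nash conditions.}
By~\eqref{eq:wait} we have $T_e\circ\ell_u=\max\{a,b\}\ge\ell_v$, with equality exactly
when $e\in E'(\ell)$, and the queue is positive exactly when $e\in E^*(\ell)$. As $\ell$
is admissible and $T_i=\ell_{s_i}$, the labels solve~\eqref{eq:bellman}. So they are the
earliest arrival times, and (N1) holds. If $f_e^+(\theta)>0$, then $\theta=\ell_u(\phi)$
for a regular $\phi$ with $x_e'(\phi)>0$. Then $e$ is not falling and hence active, which
is~(N2).

\medskip\noindent\emph{The demands.}
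For regular $\phi$, decompose the circulation $x'(\phi)$ by going through the simple
cycles of $G^\circ$ in a fixed order and subtracting as much flow as possible along each.
The weights depend continuously on $x'(\phi)$, so they are measurable in~$\phi$. A cycle
of positive weight lies in $E'(\ell(\phi))$ and thus contains exactly one arc~$t_jo$.
Grouping the cycles by this arc gives circulations $y^j\ge0$ with $\sum_jy^j=x'$, where
$y^j$ sends $d_j$ units through $t_jo$ and none through the other arcs into~$o$.

Define $g_e^{j\pm}$ and $g_i^j$ as in~\eqref{eq:rates}, with $y^j$ in place of~$x'$. Then
$\sum_jg^j=f$ and $\sum_ig_i^j=d_j$. For $v\in V$ and $\phi\in R_v$, conservation of
$y^j$ reads
\[
\ell_v'(\phi)\cdot\partial_vg^j(\ell_v(\phi))=
\begin{cases}g_i^j(\phi)&\text{if }v=s_i,\\-d_j&\text{if }v=t_j,\\0&\text{otherwise.}\end{cases}
\]
This gives (D2), both sides of which vanish at regular particles outside $R_{s_i}$. It
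also gives (D3), because at a non-source $\partial_vf=\sum_j\partial_vg^j$ is a sum of
nonpositive terms. Condition (D1) is trivial if $f_e^-(\vartheta)=0$. Otherwise
$\vartheta=\ell_v(\phi)$ with $x_e'(\phi)>0$, so $\phi\in R_u\cap R_v$ and $e$ is active.
For $\theta=\ell_u(\phi)$ we get $T_e(\theta)=\vartheta$, $f_e^+(\theta)>0$, and
\[g_e^{j-}(\vartheta)/f_e^-(\vartheta)=y_e^j(\phi)/x_e'(\phi)=g_e^{j+}(\theta)/f_e^+(\theta).\]
Since $T_e$ is monotone, only countably many $\vartheta$ have more than one preimage, and
(D1) follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:converse}}\label{ap:converse}
\begin{proof}
The map $(x,\ell)$ is Lipschitz and nondecreasing. By (N2), no flow enters an arc $e=uv$
before time $\ell_u(0)$. Thus $x(0)=0$ and $T_e(\ell_u(0))=\ell_u(0)+\tau_e$, and
\eqref{eq:bellman} gives $\ell(0)=\dist$.

Fix $e=uv\in E$ and a particle $\phi$, and write $a=\ell_u(\phi)+\tau_e$ and
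$b=\ell_v(\phi)$. The function $T_e$ is continuous and unbounded below, and
$b\le T_e(\ell_u(\phi))$. So there is a largest $\xi\le\ell_u(\phi)$ with $T_e(\xi)=b$.
No time in $(\xi,\ell_u(\phi))$ equals $\ell_u(\psi)$ with $e$ active for $\psi$, since
then $\psi<\phi$ and $b<T_e(\ell_u(\psi))=\ell_v(\psi)\le b$. By (N2)
and~\eqref{eq:fifo},
\begin{equation}\label{eq:inout}
x_e(\phi)=F_e^+(\xi)=F_e^-(\ell_v(\phi)).
\end{equation}
Integrating flow conservation over $[0,\ell_v(\phi)]$ and using (N1) now shows that
$x(\phi)$ is conserved at each $v\in V\setminus\{t\}$. It is conserved at $o$ because
$\sum_iF_i(\phi)=\phi$, and hence also at~$t$. This gives~(T2).

On the root arcs, (T1) holds by (N1) and the definition of $x_{to}$. For $e\in E$ we
differentiate~\eqref{eq:inout}. At almost every $\phi$ one of the following applies.
\begin{itemize}
\item If $b>a$, then $e$ is rising. By~\eqref{eq:fifo}, $F_e^-$ has slope $\nu_e$ on
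$[a,b]$, and the left derivative gives $x_e'=\nu_e\ell_v'$.
\item If $b<a$, then $e$ is falling. As $F_e^-(a)\le F_e^+(\ell_u(\phi))=F_e^-(b)$, the
function $F_e^-$ is constant on $[b,a]$, and the right derivative gives $x_e'=0$.
\item If $b=a$, then $\ell_v'=\ell_u'$, since $\phi$ lies in the zero set of
$q_e\circ\ell$. So $e$ is level, and $x_e'\le\nu_e\ell_v'$ because $f_e^-\le\nu_e$.
\end{itemize}
This proves (T1). The root and the sources are entered by root arcs. Every other node is
entered by an active arc, which has $b\ge a$. Hence $\ell(\phi)$ is always admissible,
and (T3) holds almost everywhere.
\end{proof}

\end{document}
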